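\documentclass{amsart}
\usepackage[a4paper, margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\csleq}{\preccurlyeq_{\mathrm{Cz}}}
\newcommand{\csls}{\prec_{\mathrm{Cz}}}
\newcommand{\cseq}{=_{\mathrm{Cz}}}
\newcommand{\wrt}{\ \text{ w.r.t. }\ }

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exple}[theo]{Example}

\title[The Csisz\'ar order of thresholded Gaussian variables]{A short proof that thresholding never reverses the Csisz\'ar order of jointly Gaussian real variables}
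\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An input $X$ is below an input $X'$ in the Csisz\'ar order with respect to an output $Y$ if every $f$-divergence index of dependence of $(X,Y)$ is at most that of $(X',Y)$. Butucea, Delmas, Dutfoy and Schoonaert proved that thresholding the coordinates of a three-dimensional Gaussian vector $(X,X',Y)$ cannot reverse this order. Their proof rests on a complete description of the order for Bernoulli variables. We give a short proof which needs no such description. It combines two inequalities read off a $2\times2$ table with the monotonicity of the Gaussian copula along hyperbolas. We recover their characterization of ties in all cases, and their characterization of the strict order unless both inputs are perfectly correlated with the output. In that remaining case we show that the latter characterization is false.
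\end{abstract}

\maketitle

\section{Introduction}

Deciding which of two inputs $X$ and $X'$ matters more for an output $Y$ is a basic task in sensitivity analysis. One may score an input by its Csisz\'ar index \cite{daveiga,rahman}:
\[
S_f(X,Y)=D_f(P_{(X,Y)}\Vert P_X\otimes P_Y),
\]
where $D_f$ is the divergence attached to a convex function $f$. The resulting ranking may change with $f$. Orderings of dependence which avoid the choice of a particular index were studied by Joe \cite{joe} and Scarsini \cite{scarsini}. Recently, Butucea, Delmas, Dutfoy and Schoonaert \cite{bdds} introduced the Csisz\'ar order, which ranks two inputs when all the indices $S_f$ agree.

Often one only records whether each variable exceeds a level. For a Gaussian vector $(X,X',Y)\in\R^3$, Theorem~6.1 of \cite{bdds} asserts that the inputs are tied (resp.\ strictly ordered) exactly when their thresholded versions are tied (resp.\ strictly ordered in the same direction) for some choice of the three thresholds. Thus no choice of thresholds reverses the ranking. One degenerate case has to be removed from the assertion on the strict order.

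\begin{exple}[Thresholding can break a tie under perfect correlation]\label{ex:perfect}
Let $X=X'=Y$ be standard Gaussian, so that the inputs are tied. Threshold $X$ at $1$, and both $X'$ and $Y$ at $0$. The second thresholded input equals the thresholded output, and it is strictly above the first one in the Csisz\'ar order. This is checked in Section~\ref{sec:proof-theo}.
\end{exple}

The proof in \cite{bdds}, which is the only one we know, is long. It determines all the Bernoulli inputs lying below, above, or tied with a given one (Propositions~5.1, D.3 and~5.5 there). It then locates a section of the Gaussian copula relative to the vertices of the resulting polygons, by means of a chain of auxiliary inequalities (Lemmas~E.3 and~E.4 there). This leads us to ask:

\medskip
\textbf{Can the thresholding theorem be proved without describing the Csisz\'ar order of Bernoulli variables?}
\medskip

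We show that it can. Only two consequences of the order are needed: a comparison of the covariances, and a comparison of one extreme value of the density ratios. The second one naturally pairs two cells whose marginal probabilities have the same product. It is therefore enough to know how the Gaussian copula varies along a hyperbola $xy=w$.

For positive correlation, this variation is known from the work of Furman, Kuznetsov, Su and Zitikis \cite{fksz} on tail dependence. We prove it in a few lines for both signs, see Lemma~\ref{lem:hyp} and Remark~\ref{rem:fksz}. From \cite{bdds} we keep the use of the concavity of the sections of the copula and of its monotonicity in the correlation, as well as the choice of thresholds at equal quantiles for the direct implications. No result of \cite{bdds} or \cite{fksz} is assumed.

\subsection{Definitions}

We follow the conventions of \cite{bdds}. The set $\F$ consists of the convex functions $f:\R_+\to(-\infty,+\infty]$ which vanish at $1$, are finite near $1$ and are right continuous at $0$. Put $f^*(0)=\lim_{t\to\infty}f(t)/t$. If the probability measures $P$ and $Q$ have densities $u$ and $v$ with respect to (w.r.t.) a measure $\lambda$, then, with $0\cdot\infty=0$:
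\[
D_f(P\Vert Q)=\int_{\{v>0\}} f(u/v)\,v\,\rd\lambda+f^*(0)\,P(v=0).
\]
We use three classical properties, see for instance \cite{lv}.
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} Applying the same bi-measurable bijection to $P$ and $Q$ does not change $D_f(P\Vert Q)$.
\item\label{D2} We have $0\le D_f(P\Vert Q)\le f(0)+f^*(0)$. The lower bound is attained if $P=Q$, and the upper bound if $P$ and $Q$ are mutually singular.
\item\label{D3} If $P\ll Q$ and $K$ is a Markov kernel, then $D_f(PK\Vert QK)\le D_f(P\Vert Q)$. This is Jensen's inequality, since the new density ratio is a conditional expectation of the old one.
\end{enumerate}

\begin{defi}[Csisz\'ar order, \cite{bdds}]
We write $X\csleq X'$ w.r.t.\ $Y$ when $S_f(X,Y)\le S_f(X',Y)$ for every $f\in\F$. If this holds, we write $X\cseq X'$ when also $X'\csleq X$, and $X\csls X'$ otherwise.
\end{defi}

The index $S_{\mathrm{TV}}$, given by $f(t)=|t-1|$, vanishes only for independent pairs. Together with \ref{D2}, this shows that the inputs independent of $Y$ are tied with each other, and are strictly below all other inputs.

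We write $\bar x=1-x$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. A correlation involving a constant variable is taken to be $0$.

\subsection{Content and structure of the paper}

Section~\ref{sec:gauss} recalls how real Gaussian inputs are ordered. Section~\ref{sec:bern} gives the two inequalities for Bernoulli variables. Section~\ref{sec:thr} states the thresholding theorem and the proposition behind it. The proofs are in the appendices, and the central argument is in Section~\ref{sec:proof-prop}.

\section{Csisz\'ar order for Gaussian random variables}\label{sec:gauss}

Let $(X,Y)$ and $(X',Y)$ be two-dimensional Gaussian vectors, possibly degenerate, and set:
\[
\rho=\corr(X,Y)\quad\text{and}\quad\rho'=\corr(X',Y).
\]
The next lemma is \cite[Corollary~3.10~(i)]{bdds}. A direct proof is given in Section~\ref{sec:proof-gauss}.

\begin{lem}[Order of real Gaussian inputs]\label{lem:gauss}
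We have $X\csleq X'$ w.r.t.\ $Y$ if and only if $|\rho|\le|\rho'|$.
\end{lem}

\begin{rem}[Gaussian vectors]
The formula of \cite[Theorem~3.6]{bdds} for a Gaussian pair $(X,Y)$ of arbitrary dimensions is not needed below, but it also has a short derivation. Let $\sqrt{\lambda_1},\dots,\sqrt{\lambda_k}$ be the nonzero canonical correlations \cite{hotelling}. Whiten $X$ and $Y$ on their supports and take a singular value decomposition of their cross-covariance. The pairs $(X_i,Y_i)$, $i\le k$, become independent, with standard marginals and correlations $\sqrt{\lambda_i}$. The other coordinates form an independent factor common to the joint and product laws, and can be dropped. The rotations $(x_i,y_i)\mapsto(x_i-y_i,x_i+y_i)/\sqrt2$ preserve the product law and diagonalize the joint covariance. By \ref{D1}, we get $S_f(X,Y)=D_f(\mathcal N(0,\Gamma)\Vert\mathcal N(0,\mathrm I_{2k}))$, where $\Gamma$ is diagonal with entries $1\pm\sqrt{\lambda_i}$ (and the index is $0$ if $k=0$).
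\end{rem}

\section{Csisz\'ar order for Bernoulli random variables}\label{sec:bern}

Let $U$, $U'$ and $V$ be Bernoulli variables with parameters $p$, $p'$ and $q$ in $(0,1)$. Set $c=\cov(U,V)$ and $c'=\cov(U',V)$. Each cell probability of $(U,V)$ differs by $\pm c$ from the product of its marginals, so that:
\begin{equation}\label{eq:table}
S_f(U,V)=pq\,f\Big(1+\frac{c}{pq}\Big)+\bar p\bar q\,f\Big(1+\frac{c}{\bar p\bar q}\Big)+p\bar q\,f\Big(1-\frac{c}{p\bar q}\Big)+\bar pq\,f\Big(1-\frac{c}{\bar pq}\Big).
\end{equation}
The following lemma, proved in Section~\ref{sec:proof-bern}, takes the place of the Bernoulli classification.

\begin{lem}[Comparison of two tables]\label{lem:bern}
Assume that $cc'>0$.
\begin{enumerate}[(i)]
\item\label{it:nec} If $U\csleq U'$ w.r.t.\ $V$, then, with $\bar p'=1-p'$:
\[
|c|\le|c'|\quad\text{and}\quad\frac{|c|}{pq}\le\frac{|c'|}{\min(p'q,\bar p'\bar q)}\cdot
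\]
\item\label{it:suf} If $p=p'$ and $|c|\le|c'|$, then $U\csleq U'$ w.r.t.\ $V$.
\end{enumerate}
\end{lem}

\section{Csisz\'ar order for thresholded Gaussian random variables}\label{sec:thr}

For thresholds $\alpha,\alpha',\beta\in\R$, we consider:
\[
U=\ind_{\{X\le\alpha\}},\qquad U'=\ind_{\{X'\le\alpha'\}}\qquad\text{and}\qquad V=\ind_{\{Y\le\beta\}},
\]
and we keep the notation $p,p',q,c,c'$ for their means and covariances. The next theorem is \cite[Theorem~6.1]{bdds}, with the correction required by Example~\ref{ex:perfect}. It applies in particular to every Gaussian vector $(X,X',Y)\in\R^3$.

\begin{theo}[Thresholding and the Csisz\'ar order]\label{theo:main}
Let $(X,Y)$ and $(X',Y)$ be two-dimensional Gaussian vectors, possibly degenerate, with correlations $\rho$ and $\rho'$. For all real thresholds, we have:
\begin{equation}\label{eq:norev}
U\csleq U'\wrt V\quad\Longrightarrow\quad X\csleq X'\wrt Y.
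\end{equation}
We also have:
\begin{equation}\label{eq:tie}
X\cseq X'\wrt Y\quad\iff\quad\exists\,\alpha,\alpha',\beta\in\R\ \text{ such that }\ U\cseq U'\wrt V,
\end{equation}
and, unless $|\rho|=|\rho'|=1$:
\begin{equation}\label{eq:strict}
X\csls X'\wrt Y\quad\iff\quad\exists\,\alpha,\alpha',\beta\in\R\ \text{ such that }\ U\csls U'\wrt V.
\end{equation}
If $|\rho|=|\rho'|=1$, then the right-hand side of \eqref{eq:strict} holds and the left-hand side does not.
\end{theo}

The theorem is deduced in Section~\ref{sec:proof-theo} from the following proposition, whose proof is in Section~\ref{sec:proof-prop}.

\begin{prop}[Comparable thresholded inputs]\label{prop:key}
In the setting of Theorem~\ref{theo:main}, assume that $\rho\rho'>0$.
\begin{enumerate}[(i)]
\item\label{it:same} If $p=p'$, then $U\csleq U'$ w.r.t.\ $V$ if and only if $|\rho|\le|\rho'|$.
\item\label{it:rigid} If $|\rho'|\le|\rho|$, $|\rho'|<1$ and $U\csleq U'$ w.r.t.\ $V$, then $\rho=\rho'$ and $U\cseq U'$ w.r.t.\ $V$. Moreover, either $p=p'$, or $q=1/2$ and $p=1-p'$.
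\end{enumerate}
\end{prop}

\begin{rem}[Choice of the thresholds]
By Point~\ref{it:same}, when $\rho\rho'>0$, cutting the two inputs at the same quantile preserves their ranking for every $\beta$. By Point~\ref{it:rigid}, when $\rho=\rho'$ and $0<|\rho|<1$, every other choice makes them incomparable, except for opposite quantiles when $Y$ is cut at its median. This recovers the explicit thresholds of \cite[Remark~6.4]{bdds}.
\end{rem}

\appendix

\section{Proof of the result in Section~\ref{sec:gauss}}\label{sec:proof-gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For $f(t)=t\log t$, the index $S_f(X,Y)$ is the mutual information $-\frac12\log(1-\rho^2)\in[0,+\infty]$. It is strictly increasing in $|\rho|$, so the condition is necessary.

Conversely, let $|\rho|\le|\rho'|$. If $\rho=0$, then $S_f(X,Y)=0$. If $|\rho'|=1$, then the law of $(X',Y)$ is carried by a line and is singular w.r.t.\ the product law. In both cases \ref{D2} gives the result. Otherwise, standardize the three variables, set $\theta=\rho/\rho'$, and let $N$ be an independent standard Gaussian variable. The random map $(x,y)\mapsto(\theta x+\sqrt{1-\theta^2}\,N,\,y)$ sends $P_{(X',Y)}$ to $P_{(X,Y)}$ and $P_{X'}\otimes P_Y$ to $P_X\otimes P_Y$. We conclude by \ref{D3}.
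\end{proof}

\section{Proof of the result in Section~\ref{sec:bern}}\label{sec:proof-bern}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
Let $\varepsilon$ be the common sign of $c$ and $c'$. For $s\ge0$, consider $f_s(t)=(\varepsilon(t-1)-s)_+$. These are the usual test functions of the convex order, and they belong to $\F$. By \eqref{eq:table}, we have:
\[
S_{f_s}(U,V)=(|c|-s\,pq)_++(|c|-s\,\bar p\bar q)_+,
\]
and likewise for $U'$. Taking $s=0$ gives the first inequality of \ref{it:nec}. For $s=|c'|/\min(p'q,\bar p'\bar q)$, we have $S_{f_s}(U',V)=0$. Hence $S_{f_s}(U,V)=0$, which gives the second inequality.

For \ref{it:suf}, set $\theta=c/c'\in(0,1]$. Convexity and $f(1)=0$ give $f(1+\theta u)\le\theta f(1+u)$ for $u\ge-1$. Thus \eqref{eq:table} yields $S_f(U,V)\le\theta S_f(U',V)\le S_f(U',V)$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:thr}}

\subsection{Technical results}

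For $\rho\in[-1,1]$, let $C_\rho(x,y)=\P(\Phi(N_1)\le x,\,\Phi(N_2)\le y)$ be the Gaussian copula, where $(N_1,N_2)$ is Gaussian with standard marginals and correlation $\rho$. It is continuous in $\rho$. For $|\rho|<1$, $x=\Phi(a)$ and $y=\Phi(b)$ with $a,b\in\R$, we have the classical formulas:
\begin{equation}\label{eq:deriv}
\partial_xC_\rho(x,y)=\Phi\Big(\frac{b-\rho a}{\sqrt{1-\rho^2}}\Big)
\quad\text{and}\quad
\partial_\rho C_\rho(x,y)=\phi_\rho(a,b)>0,
\end{equation}
where $\phi_\rho$ is the density of $(N_1,N_2)$. The first is obtained by conditioning on $N_1$, and the second is Plackett's identity \cite{plackett}; see also \cite[(3.1) and (2.5)]{meyer}. Set:
\[
G_\rho(x,y)=|C_\rho(x,y)-xy|.
\]
For $x,y\in(0,1)$, we have the following properties.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} \textbf{Symmetry.} We have $G_\rho(x,y)=G_\rho(y,x)=G_\rho(\bar x,\bar y)$, since $(N_2,N_1)$ and $(-N_1,-N_2)$ are distributed as $(N_1,N_2)$.
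\item\label{G2} \textbf{Monotonicity.} By \eqref{eq:deriv}, the difference $C_\rho(x,y)-xy$ is strictly increasing in $\rho\in[-1,1]$. It vanishes at $\rho=0$, so it has the sign of $\rho$.
\item\label{G3} \textbf{Concavity.} For $0<|\rho|<1$, the function $x\mapsto G_\rho(x,y)$ is strictly concave on $[0,1]$, since $\sgn(\rho)\,\partial_xC_\rho$ is strictly decreasing in $x$ by \eqref{eq:deriv}. As this function vanishes at $0$, the ratio $G_\rho(x,y)/x$ is strictly decreasing in $x$.
\end{enumerate}

\begin{lem}[Monotonicity along hyperbolas]\label{lem:hyp}
Let $0<|\rho|<1$ and $w\in(0,1)$. The function $x\mapsto G_\rho(x,w/x)$ is strictly increasing on $(w,\sqrt w\,]$.
\end{lem}

\begin{proof}
Fix $x\in(w,\sqrt w)$ and $y=w/x$, so that $a=\Phi^{-1}(x)$ is smaller than $b=\Phi^{-1}(y)$. For $t\in(-1,1)$, set:
\[
A_t=\frac{a-tb}{\sqrt{1-t^2}},\qquad B_t=\frac{b-ta}{\sqrt{1-t^2}}\qquad\text{and}\qquad R(t)=\frac{\Phi(B_t)}{\Phi(A_t)}\cdot
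\]
Then $A_t<B_t$ and $R(0)=y/x$. By \eqref{eq:deriv} and the symmetry of $C_\rho$, we get:
\[
\frac{\rd}{\rd x}\,C_\rho(x,w/x)=\Phi(B_\rho)-\frac yx\,\Phi(A_\rho)=\Phi(A_\rho)\,\big(R(\rho)-R(0)\big).
\]
On the hyperbola we have $G_\rho=\sgn(\rho)(C_\rho-w)$, so it suffices to prove that $R'>0$. Since $\partial_tA_t=-B_t/(1-t^2)$ and $\partial_tB_t=-A_t/(1-t^2)$, we have:
\[
R'(t)=\frac{\phi(A_t)\,\phi(B_t)}{(1-t^2)\,\Phi(A_t)^2}\,\big(m(B_t)-m(A_t)\big)
\quad\text{with}\quad m(u)=\frac{u\,\Phi(u)}{\phi(u)}\cdot
\]
This is positive, because $m$ is strictly increasing on $\R$:
\[
\phi(u)\,m'(u)=(1+u^2)\,\Phi(u)+u\,\phi(u)=\int_{-\infty}^u(u-v)^2\,\phi(v)\,\rd v>0.\qedhere
\]
\end{proof}

\begin{rem}[Connection to tail dependence]\label{rem:fksz}
For $\rho\in(0,1)$, the lemma follows from the proof of \cite[Theorem~1]{fksz}, which shows that $\sqrt w$ is the only critical point. That proof studies the intersections of the level curves of $\Phi(a)\Phi(b)$ with their rotations. It also uses the monotonicity of $m$, for which it refers to \cite{pinelis}. Differentiating in the correlation replaces this geometric study and treats both signs at once.
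\end{rem}

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:proof-prop}

As $\rho\rho'>0$, none of the three Gaussian variables is constant, and so $p,p',q\in(0,1)$. We have $c=C_\rho(p,q)-pq$ and $c'=C_{\rho'}(p',q)-p'q$. Thus $cc'>0$ by \ref{G2}, and Lemma~\ref{lem:bern} applies. If $p=p'$, it shows that $U\csleq U'$ is equivalent to $|c|\le|c'|$, that is, to $|\rho|\le|\rho'|$ by \ref{G2}. This proves Point~\ref{it:same}.

We turn to Point~\ref{it:rigid}. Changing the signs of $Y$ and $\beta$ replaces $V$ by $1-V$ a.s. Changing the signs of $X,X',\alpha,\alpha'$ replaces $(U,U')$ by $(1-U,1-U')$ a.s. By \ref{D1}, neither operation affects the hypotheses or the conclusion. We may therefore assume that:
\[
q\le1/2\quad\text{and}\quad p\le p'.
\]
Set $g(x)=G_{\rho'}(x,q)$, so that $|c'|=g(p')$. By \ref{G2}, we have $g(p)\le|c|$, with equality only if $\rho=\rho'$. Lemma~\ref{lem:bern}~\ref{it:nec} then gives:
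\begin{equation}\label{eq:A}
g(p)\le|c|\le g(p')
\end{equation}
and:
\begin{equation}\label{eq:B}
\frac{g(p)}{p}\le\frac{g(p')}{\min(p',z)}\quad\text{with}\quad z=\frac{\bar p'\bar q}{q}\cdot
\end{equation}

Suppose that $p<p'$. Then $g(p)/p>g(p')/p'$ by \ref{G3}, so \eqref{eq:B} forces $z<p'$, which is equivalent to $\bar p'<q$. We also have $\bar p'\le z$, since $q\le\bar q$. The points $(\bar p',\bar q)$ and $(z,q)$ lie on the same hyperbola $xy=w$, and $w<\bar p'\le\min(z,q)\le\sqrt w$. Lemma~\ref{lem:hyp} and \ref{G1} yield:
\begin{equation}\label{eq:C}
g(p')=G_{\rho'}(\bar p',\bar q)\le G_{\rho'}(z,q)=g(z),
\end{equation}
with equality only if $z=\bar p'$, that is, only if $q=1/2$.

From \eqref{eq:B} and \eqref{eq:C} we get $g(p)/p\le g(z)/z$, and hence $z\le p$ by \ref{G3}. If $z<p<p'$, strict concavity would give $g(p)>\min(g(z),g(p'))=g(p')$, contrary to \eqref{eq:A}. So $p=z$. Then \eqref{eq:A} forces equality in \eqref{eq:C}, and therefore $q=1/2$ and $p=\bar p'$.

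We have shown that either $p=p'$, or $q=1/2$ and $p=\bar p'$. In both cases $g(p)=g(p')$, so \eqref{eq:A} is a chain of equalities. This gives $\rho=\rho'$ and $c=c'$. Finally, when $q=1/2$, the right-hand side of \eqref{eq:table} is unchanged if $p$ and $\bar p$ are exchanged. Hence $U\cseq U'$ w.r.t.\ $V$ in both cases.\qed

\subsection{Proof of Theorem~\ref{theo:main}}\label{sec:proof-theo}

By Lemma~\ref{lem:gauss}, the inputs $X$ and $X'$ are ranked as $|\rho|$ and $|\rho'|$.

\medskip
\noindent\textbf{The case $\rho\rho'=0$.}
If $\rho=0$, then $U$ and $V$ are independent. If $\rho\ne0$, then $p,q\in(0,1)$ and $c\ne0$ by \ref{G2}, so they are not. The same holds for $U'$ and $\rho'$. Inputs independent of the output are tied, and are strictly below all others. So $U$ and $U'$ are ranked exactly as $X$ and $X'$, for all real thresholds. This gives \eqref{eq:norev}, \eqref{eq:tie} and \eqref{eq:strict}.

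\medskip
\noindent\textbf{The case $\rho\rho'\ne0$.}
Changing the signs of $X'$ and $\alpha'$ if necessary, we assume that $\rho\rho'>0$. For the direct implications in \eqref{eq:tie} and \eqref{eq:strict}, take $\alpha=\E[X]$, $\alpha'=\E[X']$ and any $\beta$. Then $p=p'$, and Proposition~\ref{prop:key}~\ref{it:same}, applied in both directions, shows that $U$ and $U'$ are ranked as $|\rho|$ and $|\rho'|$.

Now let $U\csleq U'$ for some thresholds. If $|\rho'|<|\rho|$, then $|\rho'|<1$ and Proposition~\ref{prop:key}~\ref{it:rigid} gives $\rho=\rho'$, which is absurd. So $|\rho|\le|\rho'|$, and \eqref{eq:norev} holds. Applying \eqref{eq:norev} in both directions completes the proof of \eqref{eq:tie}. If $U\csls U'$, then Proposition~\ref{prop:key}~\ref{it:rigid} also rules out $|\rho|=|\rho'|<1$. Thus $|\rho|<|\rho'|$ unless $|\rho|=|\rho'|=1$, which completes the proof of \eqref{eq:strict}.

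\medskip
\noindent\textbf{Failure of \eqref{eq:strict} when $|\rho|=|\rho'|=1$.}
Here $X\cseq X'$ w.r.t.\ $Y$. After affine changes of the variables and of the thresholds, we may assume that $X=X'=Y$ is standard Gaussian. Take $\alpha=1$ and $\alpha'=\beta=0$ as in Example~\ref{ex:perfect}, so that $U'=V$. Consider the kernel which replaces the first coordinate $v$ of a pair by a draw from the law of $U$ given $V=v$. It sends $P_{(V,V)}$ to $P_{(U,V)}$ and $P_V\otimes P_V$ to $P_U\otimes P_V$. Hence $U\csleq U'$ w.r.t.\ $V$ by \ref{D3}. The order is strict, since \eqref{eq:table} gives:
\[
S_{\mathrm{TV}}(U,V)=4c=2\,(1-\Phi(1))<1=4c'=S_{\mathrm{TV}}(U',V).
\]
This ends the proof.\qed

\end{document}
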